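# A Sharp Conservatism Threshold for Signal Temporal Logic Motion Planning in Contracting Systems with Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tube-based planners meet a chance-constrained signal temporal logic (STL) specification by reserving a safety margin, so they reject some tasks that feedback could accomplish. We determine how much margin must be lost in the worst case. We consider Lipschitz nonlinear systems that contract in a constant metric and are driven by $m$-dimensional additive Brownian noise over a horizon $T$. Predicates are 1-Lipschitz, and the risk level is at least inverse polynomial in $T$ and may be exceeded by a factor $1+\epsilon$. The answer is an explicit radius $\Delta_*(m,T)$. At a loss of $(1+\epsilon)\Delta_*$ and a fixed Lipschitz bound, a bounded number of replans among polynomially many nominal inputs matches every feedback policy. Such a plan can be found in randomized polynomial time with one NP search query. At a loss of $(1-\epsilon)\Delta_*$ and for $m\le T$, some tasks need $\exp(T^{\Omega(1)})$ nominal inputs, and planning is PSPACE-complete. For fixed $m$ and $\theta\in(0,1)$, the number of replans necessary and sufficient for a loss of $\theta\Delta_*$ is $T^{1-\theta^2+o(1)}$. For scalar noise, predicate erosion by a constant radius asymptotically misses the threshold by a factor larger than $\sqrt2$, however tight the tube.

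**Index Terms**—Motion planning, signal temporal logic, stochastic systems, contraction, computational complexity.

## I. Introduction

Robots are asked to carry out tasks that combine safety, ordering and deadlines. Signal temporal logic (STL) expresses such tasks over continuous trajectories [1], and its robustness semantics measures the margin with which they are met [2]. Without uncertainty, planning under STL is commonly handed to a mixed-integer solver [3].

Under stochastic noise, the specification becomes a chance constraint. A leading approach is to tighten the predicates and plan deterministically. For discrete-time linear systems, the tightening has been derived from risk allocation [4] and from probabilistic tubes [5]. Ma, Liu, Chou and Chen [6] carry this approach to continuous-time nonlinear systems. They make the closed loop contracting, enclose its fluctuation in a probabilistic reachable tube, and erode every predicate by the tube radius. Tight estimates of that radius are available [7], [8].

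These results establish soundness. They leave open how many feasible tasks are rejected, since an optimal policy can revise its entire plan as the noise unfolds. Completeness has been studied for abstractions that are refined without limit [9], [10] and for almost-sure certificates [11]. Stochastic decision problems are also known to be PSPACE-hard, even to approximate [12], [13]. To our knowledge, no earlier result identifies the margin at which stochastic planning stops being reducible to deterministic planning.

In this paper we identify that margin, including its leading constant. The main idea is to take as nominal trajectory a *twin*: a simulated noisy run of the optimal policy. The twin uses its own noise until the real state is about to leave a tube around it, and then briefly copies the real noise. The law of the twin is unchanged, while contraction pulls the two runs together. The relevant radius $\Delta_*$ is therefore governed by the distance between two independent noisy runs. Under the assumptions of Section II, we obtain the following.

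- **A planner at the threshold.** A loss of $(1+\epsilon)\Delta_*$ is achieved with boundedly many replans and one NP search query. The radius $\Delta_*$ does not depend on the risk level or on the state dimension (Corollary 1, Theorem 3).
- **A matching computational barrier.** At a loss of $(1-\epsilon)\Delta_*$ the problem is PSPACE-complete. Hardness holds already for a planar linear system (Theorem 4).
- **The trade-off below the threshold.** For fixed noise dimension, we find the exact exponent of the number of replans needed at each fixed fraction of $\Delta_*$ (Corollary 2).

Several ingredients have precedents. Running an adaptive policy on an independent sample is a known way to bound adaptivity gaps [14]. Independently forced contracting trajectories are compared in mean square in [15]. Distance-dependent couplings [16], event-triggered sampling [17] and law-preserving compression [18] are established ideas. The hardness proof uses the protocol of Shamir and Shen [19], [20] through its round-by-round soundness [21]. The sampling step follows [22].

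Section II formulates the problem, and Section III develops the twin construction. Section IV proves the lower bound on replanning and compares with predicate erosion. Section V treats computation.

*Notations.* $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is its supremum over $[0,T]$. The oscillation of a path on an interval is the diameter of its range there. The letters $c,C$ denote positive absolute constants that may change from line to line.

## II. Problem Formulation

### A. Dynamic Model

Over an integer horizon $T\ge3$, consider
$$dX_t=f_t(X_t,u_t)\,dt+G\,dW_t,\qquad X_0=x_0\in\mathbb R^n. \tag{1}$$
Here $W$ is an $m$-dimensional Brownian motion, $f$ is continuous, and each input signal is bounded and measurable with values in a closed set $\mathcal U$.

**Assumption 1.** The matrix $G$ has rank $m$, and $GG^{\mathsf T}\preceq \mathrm{Id}$. For some $\ell\ge1$ and all $t,u,x,y$,
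$$\langle x-y,f_t(x,u)-f_t(y,u)\rangle\le-\|x-y\|^2,\qquad \|f_t(x,u)-f_t(y,u)\|\le\ell\|x-y\|.$$

*Remark 1.* A constant contraction metric is absorbed by a linear change of coordinates. A contraction rate $\lambda>0$ and noise level $\sigma$ are absorbed by measuring time in units of $1/\lambda$ and length in units of $\sigma/\sqrt\lambda$. If contraction is supplied by a tracking controller, as in [6], then (1) is the closed loop and $u$ is its reference. The assumption must then hold for every reference.

**Lemma 1.** Let $x$ and $\tilde x$ solve $x_t=x_0+\int_0^tf_s(x_s,u_s)\,ds+w_t$ with the same input and with continuous forcings $w$ and $\tilde w$. Suppose $w-\tilde w=z+z'$, where $z_0=z'_0=0$, $\|z\|_\infty\le A$, and $z'$ is $A'$-Lipschitz. Then $\|x-\tilde x\|_\infty\le(1+\ell)A+A'$.

*Proof.* The path $v=x-\tilde x-z$ is absolutely continuous and starts at zero. Assumption 1 gives $\frac{d}{dt}\|v\|\le-\|v\|+\ell A+A'$ almost everywhere. Hence $\|v\|_\infty\le\ell A+A'$. ∎

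### B. STL Syntax and Semantics

Formulas are negation-free and have horizon at most $T$. They are built from predicates $\mu(x)\ge0$ by $\wedge$, $\vee$, $\square_{[t_1,t_2]}$, $\lozenge_{[t_1,t_2]}$ and $\mathsf U_{[t_1,t_2]}$, where $0\le t_1\le t_2$. Every $\mu$ is 1-Lipschitz, as signed distances are.

The robustness of a predicate at time $t$ is $\mu(x_t)$. The operators $\wedge,\square$ take minima, the operators $\vee,\lozenge$ take maxima, and
$$\rho_{\varphi\mathsf U_{[t_1,t_2]}\psi}(x,t)=\max_{s\in[t+t_1,t+t_2]}\min\Big\{\rho_\psi(x,s),\min_{s'\in[t,s]}\rho_\varphi(x,s')\Big\}.$$
Write $\rho(x)=\rho_\varphi(x,0)$. A continuous path satisfies $\varphi$ exactly when $\rho(x)\ge0$. By induction on the formula,
$$|\rho(x)-\rho(y)|\le\|x-y\|_\infty. \tag{2}$$

### C. Conservatism of Stochastic STL Planning

A *policy* is an input that is progressively measurable for the filtration $(\mathcal F_t)$ generated by $W$ and an independent random seed. The noise can be recovered from the state and the input, so policies are history-dependent feedback laws.

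**Definition 1.** A policy has at most $k$ *replans* if there are stopping times $0=\tau_0\le\dots\le\tau_k\le\tau_{k+1}=\infty$ and $\mathcal F_{\tau_i}$-measurable input signals $u^i$ such that $u=u^i$ on $[\tau_i,\tau_{i+1})$. It has at most $S$ *plans* if, for each value of the seed, the whole input signal takes at most $S$ values.

Throughout, fix $\epsilon\in(0,1/4]$, $a>0$ and $\ell$. A *task* consists of a system (1) satisfying Assumption 1, a formula, and a risk level $\delta\in[T^{-a},1/4]$.

**Definition 2.** A task *has margin* $\Delta$ if some policy achieves $\mathbb P(\rho(X)\ge\Delta)\ge1-\delta$. A policy *solves* the task if $\mathbb P(\rho(X)\ge0)\ge1-(1+\epsilon)\delta$. A *planner* either returns a solution or reports failure. It has *loss* at most $\Delta$ if it solves every task with margin $\Delta$.

**Problem 1.** Determine the smallest loss attainable with few replans, with few plans, or by a polynomial-time reduction to a deterministic search problem in NP.

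The answer involves the chi-square rate function
$$I(x)=\tfrac12\Big(x^2-m-m\log\frac{x^2}{m}\Big)\quad(x\ge\sqrt m),\qquad I(x)=0\quad(0\le x<\sqrt m).$$
Define $\Delta_*=\Delta_*(m,T)$ by
$$I(\Delta_*)=\log T.$$
The function $I$ is convex, $I'(x)\le x$, and $1\le I''\le2$ on $(\sqrt m,\infty)$. Consequently, for $t\ge0$ and $\theta\in[0,1]$,
$$\sqrt m+\sqrt{\log T}\le\Delta_*\le\sqrt m+\sqrt{2\log T}, \tag{3}$$
$$I(\Delta_*+t)\ge\log T+t^2/2,\qquad I(\theta\Delta_*)\le\theta\log T. \tag{4}$$

## III. Feedback Motion Planning with a Simulated Twin

### A. A Barrier for Two Noisy Trajectories

Put $J(s)=I(\sqrt s)$ and $\Psi(s)=\int_0^se^{J(v)}\,dv$. The function $J$ is convex and $C^1$, with $0\le J'\le1/2$. Thus $\Psi$ is increasing, convex and $C^2$.

**Lemma 2.** Let $e_t$ be an Itô process with drift $b_t$ and diffusion matrix $\Sigma_t$. Suppose that $\langle e_t,b_t\rangle\le-\|e_t\|^2$, $\Sigma_t\Sigma_t^{\mathsf T}\preceq2\,\mathrm{Id}$ and $\operatorname{tr}\Sigma_t\Sigma_t^{\mathsf T}\le2m$. Then:

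1. The drift of $\Psi(\|e_t\|^2)$ is at most $2m$.
2. When $\Sigma_t=0$, this drift is at most $-2\max\{1,I(\|e_t\|)\}\,\Psi(\|e_t\|^2)$.
3. $\Psi(x^2)\ge e^{I(x)}/5$ for $x\ge1/2$.

*Proof.* With $s=\|e_t\|^2$, Itô's formula bounds the drift by $2(m-s)\Psi'(s)+4s\Psi''(s)$. For $s<m$ this equals $2(m-s)$. For $s\ge m$ it vanishes, because $\Psi''=\frac12(1-m/s)\Psi'$.

If $\Sigma_t=0$, the drift is at most $-2s\Psi'(s)$. Convexity of $\Psi$ gives $s\Psi'(s)\ge\Psi(s)$. Convexity of $J$ gives $J(v)\le vJ(s)/s$ on $[0,s]$, and integration yields $J(s)\Psi(s)\le s\Psi'(s)$.

Finally, $\Psi(s)\ge\frac14e^{J(s-1/4)}\ge\frac14e^{J(s)-1/8}$ for $s\ge1/4$. ∎

The simplest twin never looks at the real system.

**Proposition 1.** Run any policy on a copy $X'$ of (1) driven by an independent Brownian motion, and apply the resulting input to $X$. For $\Delta\ge1$,
$$\mathbb P(\|X-X'\|_\infty>\Delta)\le10\,mTe^{-I(\Delta)}.$$
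The same holds if $G$ is replaced by a Lipschitz $n\times m$ matrix $g_t(x)$ with $gg^{\mathsf T}\preceq\mathrm{Id}$.

*Proof.* Lemma 2 applies to $e=X-X'$. Hence $\Psi(\|e_t\|^2)+2m(T-t)$ is a nonnegative supermartingale, and the maximal inequality gives the bound. ∎

### B. Synchronizing the Twin

To make the radius smaller and independent of the risk, we let the twin copy the real noise when necessary.

**Theorem 1 (Twin coupling).** Let Assumption 1 hold, and let $\Delta\ge1$, $0<\eta\le\Delta/2$ and $0<\beta\le1/2$. For a large absolute constant $C_0$, put
$$H=\Big\lceil \frac{C_0\ell^2(\Delta^2+m+\log(T/\beta))}{\eta^2}\Big\rceil^2,\qquad k=\Big\lfloor H\,\frac{10mTe^{-I(\Delta-\eta)}+\log(2/\beta)}{\max\{1,I(\Delta-\eta)\}}\Big\rfloor.$$
For every policy $\pi$ there is a policy with at most $k$ replans and at most $(2TH(34H)^m)^k$ plans with the following property. Its trajectory $X$ can be coupled with a trajectory $X'$ of $\pi$ so that, with probability at least $1-\beta$, the two inputs coincide and $\|X-X'\|_\infty\le\Delta$.

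*Proof.* Put $h=1/H$ and $\omega=\eta/(88\ell)$. Block $j$ is the interval $[jh,(j+1)h]$. The construction allows two small estimation errors, which will be used in Section V.

*Step 1: a finitely described copy of the noise.* Call the increment path of a Brownian motion on a block *good* if its oscillation is at most $\omega$. Tile $\mathbb R^m$ by cubes of side $h\omega/(2\lceil\sqrt m\rceil)$. The *symbol* of a block is the cube containing an estimate of its total increment. The estimate may be any fixed function of the increment path whose error on good blocks is at most $h\omega/4$.

Good blocks with the same symbol have total increments within $h\omega$ of each other. The symbols of good blocks lie in the ball of radius $2\omega$, so by comparing volumes there are at most $(34H)^m$ of them.

Construct $\tilde W$ using fresh randomness from the seed. On block $0$ it is an independent Brownian path. On block $j\ge1$, its increment path is drawn from Wiener measure conditioned to have the symbol that $W$ had on block $j-1$. Then $\tilde W$ is a Brownian motion. Let $B$ be a further independent Brownian motion, also part of the seed.

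*Step 2: the twin.* We define a noise $W'$ block by block, and let $u$ be the input that $\pi$ generates from $W'$. Let $X$, $\tilde X$ and $X'$ solve (1) with this common input and with noises $W$, $\tilde W$ and $W'$ respectively. Write
$$d_t=\|X_t-X'_t\|,\qquad D_t=\|\tilde X_t-X'_t\|.$$
Block $j\ge1$ is *synchronized* if an estimate of $d_{(j-1)h}$ exceeds $\Delta-\eta/2$. The estimate may be any function of the paths up to time $(j-1)h$ with error at most $\eta/8$. All other blocks are *free*. Set $dW'=d\tilde W$ on synchronized blocks and $dW'=dB$ on free blocks.

For $jh\le t<(j+1)h$, let $\mathcal G_t$ be generated by the seed of $\pi$, by $\tilde W$ and $B$ up to $t$, and by $W$ up to $(j-1)^+h$. The increments of $\tilde W$ on block $j$ use only block $j-1$ of $W$ and fresh randomness. Hence $(\tilde W,B)$ is a $(\mathcal G_t)$-Brownian motion, and the type of block $j$ is $\mathcal G_{jh}$-measurable. By Lévy's characterization, $W'$ is a Brownian motion independent of the seed of $\pi$. Thus $(X',u)$ has exactly the law of a run of $\pi$.

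At time $jh$ the controller knows $W'$ up to $(j+1)h$, so $u$ is a policy for the real system.

*Step 3: the distance.* Let $\mathcal E_0$ be the event that all blocks of $W$, $\tilde W$ and $B$ are good. By Gaussian concentration, the oscillation on one block exceeds $C\sqrt{h(m+s)}$ with probability at most $e^{-s}$. For $s=\log(6TH/\beta)$, the choice of $H$ gives $h(m+s)\le4\eta^2/(C_0\ell^2)$. Therefore $\mathbb P(\mathcal E_0)\ge1-\beta/2$ for large $C_0$.

Work on $\mathcal E_0$, and let $\zeta_j,\tilde\zeta_j$ be the increments of $W,\tilde W$ on block $j$. For $j\ge1$,
$$W_{jh}-\tilde W_{jh}=\sum_{i=1}^{j-1}(\zeta_{i-1}-\tilde\zeta_i)+\zeta_{j-1}-\tilde\zeta_0.$$
The linear interpolation of the sum is $\omega$-Lipschitz and differs from $W-\tilde W$ by at most $5\omega$. Lemma 1 yields
$$|d_t-D_t|\le\|X-\tilde X\|_\infty\le11\ell\omega=\eta/8. \tag{5}$$

As long as $D\le\Delta$, it varies over two consecutive blocks by at most $2h\ell\Delta+4\omega\le\eta/8$. Together with (5) and the test, this gives $D\le\Delta-\eta/8$ on every free block. On a synchronized block the noises cancel, and $D$ is nonincreasing by contraction. By induction, $D\le\Delta-\eta/8$ throughout, and so $d\le\Delta$. The same three errors give
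$$D_t\ge\Delta-\eta\quad\text{on every synchronized block.} \tag{6}$$

*Step 4: the number of synchronized blocks.* Put $\nu=\max\{1,I(\Delta-\eta)\}$ and $\kappa=1/\Psi((\Delta-\eta)^2)$. Let $\Theta_t$ be the time up to $t$ spent in synchronized blocks with $D\ge\Delta-\eta$. Define
$$V_t=\big(1+\kappa\Psi(D_t^2)\big)\exp(\nu\Theta_t-2m\kappa t).$$
Apply Lemma 2 to $\tilde X-X'$ in the filtration $(\mathcal G_t)$. When $\Theta$ is not increasing, part 1 shows that $V$ has nonpositive drift. When $\Theta$ is increasing, we have $\kappa\Psi\ge1$, and part 2 bounds the drift by a positive multiple of $-2\nu\kappa\Psi+\nu(1+\kappa\Psi)\le0$. Hence $\mathbb EV_T\le1$, and
$$\mathbb P\big(\nu\Theta_T>2m\kappa T+\log(2/\beta)\big)\le\beta/2.$$
By (6) and part 3 of Lemma 2, with probability at least $1-\beta$ the event $\mathcal E_0$ occurs and at most $k$ blocks are synchronized.

*Step 5: counting.* Truncate the policy by declaring all blocks free from the first moment that it would use a $(k+1)$st synchronized block or a symbol belonging to no good block. This changes nothing on the event of Step 4.

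The initial plan is the response of $\pi$ to $B$. At the start of each synchronized block, the new plan is its response to the known part of $W'$, continued by the increments of $B$. Since $\pi$ is nonanticipative, this plan agrees with $u$ until the next synchronized block. So there are at most $k$ replans. For a fixed seed, $W'$ is determined by a list of at most $k$ pairs (block, symbol), which gives the bound on plans. ∎

**Corollary 1.** There is a constant $K=K(\epsilon,a,\ell)$ such that the following hold.

1. Every task with margin $(1+\epsilon)\Delta_*$ has a deterministic solution with at most $K$ replans and at most $\delta^{-K}$ plans.
2. For $1\le\Delta\le\Delta_*$, every task with margin $\Delta$ has a deterministic solution whose number of replans, and the logarithm of whose number of plans, are at most $K(m+\log T)^C\,Te^{-I(\Delta)}$.

*Proof.* Apply Theorem 1 with $\beta=\epsilon\delta$. By (2), the new policy solves the task, and some fixed value of its seed does at least as well.

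For part 1, take $\eta=\epsilon\Delta_*/2$. By (3), $H$ is bounded in terms of $\epsilon,a,\ell$. By (3) and (4),
$$I(\Delta-\eta)\ge\log T+\epsilon^2(m+\log T)/8.$$
Hence $mTe^{-I(\Delta-\eta)}\le8/\epsilon^2$ and $k=O(\log(1/\delta)/(m+\log T))=O(1)$. The logarithm of the number of plans is $O(k(m+\log T))=O(\log(1/\delta))$.

For part 2, take $\eta=1/(2\Delta)$. Then $I(\Delta-\eta)\ge I(\Delta)-1/2$, the number $H$ is polynomial in $m+\log T$, and $Te^{-I(\Delta)}\ge1$. ∎

## IV. A Tight Bound on Replanning

In this section $T$ is larger than an absolute constant, $m\le T$, and $1\le\Delta\le\Delta_*$.

### A. Echo Tasks

Consider an unactuated noisy component and a noise-free register,
$$dZ_t=-Z_t\,dt+dW_t,\qquad \dot Y_t=-Y_t+u_t,\qquad Z_0=Y_0=0\in\mathbb R^m. \tag{7}$$
Assumption 1 holds with $\ell=1$. The task will ask the register to echo samples of $Z$ to within about $\Delta$. It will also ask the echoes to look like noise, so that the register cannot simply rest at zero.

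Let $b=\lceil3\log T\rceil$, let $r\ge1$ be an integer, and suppose $N=\lfloor T/(4rb)\rfloor\ge1$. Divide the time into $r$ rounds and a final unit interval. Each round consists of a unit interval for a *message*, followed by $N$ *slots* of length $b+1$.

For slot $i$, starting at time $s_i$, put
$$\xi_i=(1-e^{-2b})^{-1/2}\int_{s_i}^{s_i+b}e^{-(s_i+b-s)}\,dW_s,\qquad t_i=s_i+b+\tau,$$
where $\tau\le T^{-6}$ is chosen below. The $\xi_i$ are independent with law $\mathcal N(0,\mathrm{Id}/2)$, and $\xi_i$ is independent of $\mathcal F_{s_i}$. The vector $Z_{t_i}-\xi_i$ is centered Gaussian with covariance at most $3T^{-6}\,\mathrm{Id}$. Hence the event
$$\mathcal A=\{\|Z_{t_i}-\xi_i\|\le1/T\text{ and }\|\xi_i\|\le T\text{ for all }i\}$$
has probability at least $1-e^{-T}$.

Let $\Gamma=T^{-2}\mathbb Z\cap[-T,T]$, and let $[v]$ be the point of $\Gamma^m$ nearest to $v$. The register *displays* $[Y_t/T^4]$. The *echo* $y_i$ is the value displayed at $t_i$. A message is a bit string displayed in the first coordinate at times $\tau$ apart, with any value other than $1$ read as $0$. The messages and echoes form the *transcript*. Put $\Delta'=\Delta+6/T$.

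**Lemma 3.** Given a Boolean circuit $\mathcal C$ on transcripts, of size polynomial in $T$, one can construct in polynomial time a number $\tau$, a box $\mathcal U$ and a formula. Both $1/\tau$ and the size of the box are polynomial in $T$, and the following hold on $\mathcal A$.

1. Under every policy, $\rho\ge0$ implies that $\mathcal C$ accepts and that $\|\xi_i-y_i\|\le\Delta'$ for all $i$.
2. For every rule that chooses messages from the earlier transcript, some policy displays those messages and the echoes $y_i=[\xi_i]$, and has $\rho\ge\Delta$ whenever $\mathcal C$ accepts.

*Proof.* Take $1/\tau$ to be an integer larger than $T^6$ and than the number of wires. Assign to each wire a multiple of $\tau$ in the final unit interval. Say that coordinate $j$ *shows* $v\in\Gamma$ at time $t$ if
$$\lozenge_{[t,t]}\big(T^2/3-|Y^{(j)}-T^4v|\ge0\big)$$
holds. In that case it displays $v$. The formula is the conjunction of the following requirements.

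- Each message bit and each echo coordinate shows some value, and the corresponding input wires show its binary code.
- The wires of each gate show some row of its truth table.
- The output wire shows $1$.
- At each time $t_i$, the predicate $\bar\Delta-\|Z-Y/T^4\|/(1+T^{-8})\ge0$ holds, where $\bar\Delta\in[\Delta+2/T,\Delta+3/T]$ is rational.

This formula is negation-free and of polynomial size, and its predicates are 1-Lipschitz.

If it holds, then $\mathcal C$ accepts, $\|Z_{t_i}-Y_{t_i}/T^4\|\le\Delta+4/T$, and $\|Y_{t_i}/T^4-y_i\|\le1/T$. This proves part 1.

For part 2, inputs of polynomial size move $Y$ between any two points of $T^4\Gamma^m$ in time $\tau$. The vector $\xi_i$ is known at $t_i-\tau$, and the transcript is known before the final interval. So all values can be displayed exactly. Each intended display predicate then has robustness $T^2/3\ge\Delta$. Each echo predicate has robustness at least $\Delta$, because $\|Z_{t_i}-[\xi_i]\|\le2/T$. ∎

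The echoes are tested through the chance that a fixed guess $y$ misses a fresh sample,
$$q(y)=\mathbb P(\|\xi_1-y\|>\Delta').$$
This is a noncentral chi-square tail. On $\Gamma^m$ we can therefore compute in polynomial time a function $\hat q\ge0$ with $q-T^{-3}\le\hat q\le q$.

**Lemma 4.** $\mathbb E\,\hat q([\xi_1])\ge c\,e^{-I(\Delta)}/\log T$.

*Proof.* The variable $\|\xi_1-\xi_2\|$ has the chi distribution with $m$ degrees of freedom. By Stirling's formula, its density at $x=\sqrt m+t$, $t\ge0$, is at least
$$c\,\frac{\sqrt m}{x}\,e^{-I(x)}\ge \frac{c\,e^{-I(x)}}{1+t}.$$
Also $I'(x)\le2t$ and $I(x)\ge t^2/2$. Integrating over $[x,x+1/(1+t)]$ gives
$$\mathbb P(\|\xi_1-\xi_2\|>x)\ge \frac{c\,e^{-I(x)}}{1+I(x)}.$$
By monotonicity, this also holds for $x<\sqrt m$. Now
$$\mathbb E\,\hat q([\xi_2])\ge\mathbb P(\|\xi_1-\xi_2\|>\Delta+7/T)-e^{-T}-T^{-3}.$$
The claim follows because $I(\Delta+7/T)\le I(\Delta)+1\le\log T+1$. ∎

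Let $p$ be a rational number between half the bound of Lemma 4 and that bound. Call the echoes of a round *typical* if $\sum_i\hat q(y_i)\ge Np/2$. By Chernoff's inequality, the echoes $[\xi_i]$ of a round are typical with probability at least $1-e^{-Np/8}$.

### B. The Lower Bound

**Theorem 2 (Replanning is necessary).** Let $T$ be large, $m\le T$ and $1\le\Delta\le\Delta_*$, and put $k_0=c\,Te^{-I(\Delta)}/\log^2T$. For system (7) there are an input box and a formula, both of size polynomial in $T$, with the following properties.

1. Some policy achieves $\mathbb P(\rho\ge\Delta)\ge1-2e^{-k_0}$.
2. Every policy with at most $k_0$ replans, or with at most $e^{k_0}$ plans, has $\mathbb P(\rho\ge0)\le2e^{-k_0}$.

*Proof.* Use one round, no message, and the circuit that accepts typical echoes. Choose $c$ so that $k_0\le Np/12$. Part 1 follows from Lemma 3 and the Chernoff bound above.

Consider a policy with at most $k$ replans. Let $\hat y_i$ be the value that would be displayed at $t_i$ if the plan in force at $s_i$ were followed. The register is noise-free, so $\hat y_i$ is $\mathcal F_{s_i}$-measurable. Moreover $y_i=\hat y_i$ in all but at most $k$ slots. Put
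$$M=\#\{i:\|\xi_i-\hat y_i\|>\Delta'\},\qquad Q=\sum_iq(\hat y_i).$$
Given $\mathcal F_{s_i}$, slot $i$ contributes to $M$ with probability $q(\hat y_i)$. Since $1-(1-e^{-1})q\le e^{-q/2}$, iterated conditioning gives $\mathbb Ee^{Q/2-M}\le1$.

On $\mathcal A\cap\{\rho\ge0\}$, Lemma 3 gives $M\le k$ and $Q\ge Np/2-k$. Therefore
$$\mathbb P(\mathcal A\cap\{\rho\ge0\})\le e^{3k/2-Np/4}. \tag{8}$$
For $k\le k_0$ this is at most $e^{-k_0}$. For a policy with at most $e^{k_0}$ plans, fix the seed and sum (8), with $k=0$, over its plans. The sum is again at most $e^{-k_0}$. Adding $\mathbb P(\mathcal A^c)\le e^{-T}$ completes the proof. ∎

By (4), for $\Delta=(1-\epsilon)\Delta_*$ we have $k_0\ge cT^\epsilon/\log^2T$. Across the threshold, the number of plans thus jumps from at most $\delta^{-K}$ to at least $\exp(cT^\epsilon/\log^2T)$.

**Corollary 2.** Fix $m$ and $\theta\in(0,1)$. As $T\to\infty$, the least number of replans that solves every task with margin $\theta\Delta_*$ is $T^{1-\theta^2+o(1)}$. The same is true of the logarithm of the least number of plans.

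*Proof.* For fixed $m$, $I(\theta\Delta_*)=(\theta^2+o(1))\log T$. Combine Corollary 1 with Theorem 2. ∎

### C. Comparison with Predicate Erosion

Predicate erosion by a constant radius chooses a number that bounds the distance from the noise-free trajectory over $[0,T]$ at the permitted risk. It then requires the noise-free trajectory to satisfy the predicates eroded by that number [6].

**Proposition 2.** Let $m=1$ and $\delta=T^{-a}$. Whichever valid constant radius is used, the loss of predicate erosion is at least
$$\Big(\frac{1+\sqrt{1+a}}{\sqrt2}-o(1)\Big)\Delta_*.$$

*Proof.* Use the component $Z$ of (7), whose noise-free trajectory is zero, with $r=1$. Fix $0<\theta_2<1<\theta_1<1+a$ and put $x_j=\sqrt{\theta_j\log T}$. Gaussian tail bounds for the $T^{1-o(1)}$ variables $\xi_i$, together with the event $\mathcal A$, give
$$\mathbb P(\max_tZ_t>x_1)\ge T^{1-\theta_1-o(1)}>2\delta,\qquad \mathbb P(\max_tZ_t<x_2)\le\exp(-T^{1-\theta_2-o(1)})<\delta.$$
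Every valid radius therefore exceeds $x_1$, so erosion rejects $\lozenge_{[0,T]}(z+x_1\ge0)$. That task has margin $x_1+x_2$. Let $\theta_1\to1+a$ and $\theta_2\to1$, and use $\Delta_*\sim\sqrt{2\log T}$. ∎

## V. Numerical Optimization and Its Complexity

### A. Discretization

For computation, a task is encoded as follows. The dimensions, $T$ and an integer $R$ are given in unary. The data $G,x_0,\delta$ are rational, and $\mathcal U$ is a rational box. The integer $R$ bounds $\|x_0\|$, the inputs, $\|f_0(0,0)\|$, and the Lipschitz constants of $f$ in $t$ and $u$. Interval endpoints are multiples of $1/R$. The drift and the predicates are given by programs whose running time is a fixed polynomial in the task size, the argument length and the number of bits requested.

Let $\mathrm{Gap}(\theta)$ be the problem of distinguishing tasks with margin $\theta\Delta_*$ from tasks with no solution. Any planner with loss $\theta\Delta_*$ decides $\mathrm{Gap}(\theta)$.

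Fix a mesh $\tau$. The *digits* of $W$ are its increments on the mesh, with each coordinate clipped to $[-1/\tau,1/\tau]$ and rounded to a multiple of $\tau^2$. On each mesh interval, a *digital policy* applies a constant input from a grid of spacing at most $\tau$ in $\mathcal U$, chosen as a deterministic function of the earlier digits. Put $\beta=\epsilon\delta/6$ and $\gamma=\epsilon/6$.

**Lemma 5.** There are a mesh with polynomially bounded $1/\tau$ and a number $\hat\rho$, computable in polynomial time from the digits and inputs, such that the following hold.

1. Every digital policy with $\mathbb P(\hat\rho<\gamma)\le\delta+5\beta$ solves the task.
2. If the task has margin $(1-\epsilon)\Delta_*$, some digital policy has $\mathbb P(\hat\rho<\gamma)\le\delta+3\beta$.
3. If it has margin $(1+\epsilon)\Delta_*$, such a policy can be described by a table of polynomial size and executed from that table in polynomial time.

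*Proof.* Below, $P$ denotes bounds that are polynomial in the task size and independent of $\tau$. We take $1/\tau$ to be a sufficiently large polynomially bounded multiple of $R$ and of the two values of $H$ used below.

Let $\mathcal E$ be the event that $\|W\|_\infty\le2\sqrt{mT/\beta}$ and that $W$ oscillates by at most $\tau^{1/3}$ on each mesh interval. Then $\mathbb P(\mathcal E^c)\le\beta/2$. On $\mathcal E$, contraction and Lemma 1 give $\|X\|_\infty\le P$ for every input, so $X$ oscillates by at most $P\tau^{1/3}$ on each mesh interval.

*Evaluation.* Form the Euler polygon driven by the digits, with arithmetic accuracy $\tau^2$ per step. While it is within distance $1$ of $X$, it solves the equation of Lemma 1 with $A,A'\le P\tau^{1/3}$. It therefore stays within $P\tau^{1/3}$ of $X$ on $\mathcal E$.

Let $\hat\rho$ be the robustness of this polygon with all maxima and minima restricted to mesh points. The robustness of each subformula, as a function of time, inherits the modulus of continuity of $X$. Each operator thus adds an error of at most $P\tau^{1/3}$. Hence $|\hat\rho-\rho(X)|\le\gamma$ on $\mathcal E$, which proves part 1.

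*Digital inputs.* Let a policy with input $u$ and trajectory $X$ witness a margin $\Delta$. On each mesh interval after the first, let $u^1$ be the grid point nearest to the value of $u$ at an independent uniformly random time in the preceding interval. On the first interval use any grid point. Then $X$ solves (1) with input $u^1$ and the additional forcing
$$z_t=\int_0^t\big[f_s(X_s,u_s)-f_s(X_s,u^1_s)\big]\,ds.$$
Pair the first term on each interval with the second term on the next, and freeze $(s,X_s)$ at their common endpoint. On $\mathcal E$, this writes $z$, up to an error $P\tau^{1/3}$, as a sum of terms of size at most $P\tau$. Given $W$ and $u$, these terms are independent and centered. By Kolmogorov's inequality and Lemma 1, the input $u^1$ achieves robustness $\Delta-\gamma$ with probability at least $1-\delta-\beta$.

*The twin.* Apply Theorem 1 to this policy with a radius $\Delta_1\le\Delta-3\gamma$. For part 2 take $\Delta_1=1$ and $\eta=1/2$, which is allowed because $\Delta_*>2$. For part 3 take $\Delta_1=(1+\epsilon/2)\Delta_*$ and $\eta=\epsilon\Delta_*/4$, rounded down slightly to rationals. We may assume that $\ell$ is an integer.

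Compute the symbols from sums of digits. Estimate $d$ from the Euler state and a rounded value of the twin's state. On $\mathcal E_0\cap\mathcal E$, both estimates have the accuracy required in the proof of Theorem 1. Outside that event, the proof uses only their measurability. Hence $\hat\rho\ge\Delta-2\gamma-\Delta_1\ge\gamma$ with probability at least $1-\delta-3\beta$. Fixing the seed gives a digital policy with the same guarantee.

In part 3, the count in Corollary 1 shows that there are polynomially many lists of pairs (block, symbol). For each list, store the planned inputs and the rounded states of the twin. The policy follows the row of its current list and extends the list when a block is synchronized. Every table of this format defines a digital policy in this way. ∎

### B. Planning Above the Threshold

**Theorem 3.** Fix $\epsilon,a,\ell$. There is a randomized polynomial-time algorithm that makes one query to an NP search oracle and, on each encoded task, behaves with probability at least $0.99$ as a planner with loss $(1+\epsilon)\Delta_*$. Moreover, $\mathrm{Gap}(1+\epsilon)$ belongs to the promise version of MA, the analogue of NP with a randomized verifier.

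*Proof.* The tables of Lemma 5 have polynomially many bits, and $1/\beta$ is polynomially bounded. Draw polynomially many independent digit strings, which can be done with negligible error in total variation. By Hoeffding's inequality and a union bound, with probability at least $0.99$ the empirical frequency of $\{\hat\rho<\gamma\}$ is within $\beta$ of its probability for all tables at once.

Ask the oracle for a table whose empirical frequency is at most $\delta+4\beta$. Any such table solves the task by part 1 of Lemma 5. By part 3, one exists whenever the task has margin $(1+\epsilon)\Delta_*$. For the last assertion, the table is the certificate, and the verifier tests it by sampling. ∎

The query is a single deterministic feasibility problem, which can be written as a mixed-integer program of polynomial size.

### C. Hardness Below the Threshold

We use the interactive proof for quantified Boolean formulas [19], [20] in the following form.

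**Fact (Shamir, Shen).** For a quantified Boolean formula of size $s$ there are $r,d\le s^C$ and, over any finite field $\mathbb F$, a protocol with $r$ rounds. In each round the prover sends a univariate polynomial of degree at most $d$ and receives a challenge in $\mathbb F$. Acceptance is decided from the transcript in time polynomial in $s$ and $\log|\mathbb F|$.

- If the formula is true, some prover is accepted for every sequence of challenges.
- If it is false, each transcript that ends with a prover's message determines a set of at most $d$ *bad* next challenges. Every accepted transcript contains a bad challenge.

The bad challenges are the roots of the difference between the transmitted polynomial and the correct one, when the two differ. Their number does not grow with the field.

In an echo task, the controller can move each echo by almost $\Delta$, so it has wide influence over any challenge read from the echoes. We therefore use the entire list of echoes in a round as one challenge. Only $d$ lists are then useful to a cheating controller, and each is fixed before the noise of that round arrives.

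**Theorem 4.** For fixed $\epsilon,a,\ell$, the problem $\mathrm{Gap}(1-\epsilon)$ is PSPACE-complete. Hardness holds for system (7) with any prescribed noise dimension $m(T)\le T$ computable in time polynomial in $T$. In particular, it holds for a planar linear system with scalar noise.

*Proof.* *Membership.* The minimum of $\mathbb P(\hat\rho<\gamma)$ over digital policies is the value of a game against nature with polynomially many moves, each of polynomially many bits. Depth-first recursion computes it to within $\beta/2$ in polynomial space. Parts 1 and 2 of Lemma 5 then separate the two cases.

*Hardness.* Given a quantified Boolean formula of size $s$, let $T$ be a large power of $s$ and put $\Delta=(1-\epsilon)\Delta_*$. Use an echo task with $r$ rounds. By (4),
$$Np\ge \frac{c\,T^\epsilon}{r\log^2T}\ge T^{\epsilon/2}$$
when the power is large enough.

Take $\mathbb F=\mathbb F_2[x]/(x^{2j}+x^j+1)$ with $j$ a power of $3$, which is a field. Choose $j$ polynomial in $T$ and large enough that binary encoding injects $(\Gamma^m)^N$ into $\mathbb F$. Interpret each message as the prover's polynomial, and the list of echoes in that round as the challenge. Let $\mathcal C$ accept if every round is typical and the protocol accepts. Lemma 3 produces the task in polynomial time. Choose any admissible $\delta$.

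Suppose the quantified formula is true. Display the successful prover's messages and the echoes $[\xi_i]$. The protocol accepts every sequence of challenges, so
$$\mathbb P(\rho\ge\Delta)\ge1-re^{-Np/8}-e^{-T}\ge1-T^{-a}.$$
Thus the task has margin $\Delta$.

Suppose it is false, and fix any policy. On $\mathcal A\cap\{\rho\ge0\}$, some round has a list of echoes that is bad, is typical, and satisfies $\|\xi_i-y_i\|\le\Delta'$ in every slot. The bad lists of a round are determined before its first slot, and the $\xi_i$ of that round are independent of this information. For one fixed typical list, the conditional probability that all these inequalities hold is
$$\prod_i(1-q(y_i))\le\exp\Big(-\sum_i\hat q(y_i)\Big)\le e^{-Np/2}.$$
Summing over rounds and bad lists gives $\mathbb P(\rho\ge0)\le rd\,e^{-Np/2}+e^{-T}<1/2$. Hence no policy solves the task. ∎

Consequently, unless $\mathrm{PSPACE}=\mathrm{BPP}^{\mathrm{NP}}$, no randomized polynomial-time planner with an NP oracle has loss $(1-\epsilon)\Delta_*$. This covers every method that makes polynomially many calls to a mixed-integer solver on problems of polynomial size, whatever tubes, risk allocations or scenario trees it uses.

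## VI. Conclusion

For contracting systems with additive noise and inverse-polynomial risk levels, the radius $\Delta_*$ separates two regimes. Above it, boundedly many replans match arbitrary feedback, and stochastic STL planning reduces to one deterministic search. Below it, the number of replans grows as a power of the horizon, and the problem is PSPACE-complete. Proposition 2 shows that tightening a constant-radius tube around the noise-free trajectory cannot reach this threshold.

These are worst-case results about feasibility. The degree of the polynomial in Theorem 3 depends on $\epsilon$, $a$ and $\ell$, and the hard tasks use long formulas and a fast noise-free register. Structured formulas may allow a smaller loss. For state-dependent noise we have proved only the single-plan bound of Proposition 1. Extending the synchronization to such noise, and to varying contraction metrics, remains open.
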